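# Fault-Tolerant Facility Location with Unequal Failure Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In fault-tolerant facility location, each client is connected to a prescribed number of distinct facilities. This count stands in for a probabilistic guarantee, and the translation relies on all facilities being equally likely to fail. We treat the probabilistic problem directly. Facility $i$ fails independently with its own probability $p_i$, and client $j$ must be assigned open facilities of which at least $r_j$ survive with probability at least $q_j$. The cost is the opening cost plus the sum of all assignment distances, which are metric. We give a randomized 9.33-approximation algorithm when every $r_j$ is 1, and a randomized 31.1-approximation algorithm for arbitrary $r_j$ when every $q_j\ge\frac12$. The ratios bound the expected cost, and the probability constraints hold without violation on every run. To our knowledge these are the first constant factors for unequal $p_i$. The main tool is a rounding theorem that preserves the number of facilities in every ball and above every reliability threshold at once, with the radius tripled.

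We also study the $k$-median version, which has no opening costs. Here we allow any polynomial-time testable requirement that is preserved by adding facilities and by substituting more reliable ones. We meet all requirements with at most $(1+\epsilon)k$ facilities, at $O(1/\epsilon^2)$ times the optimal cost for $k$ facilities.

## 1 Introduction

The uncapacitated facility location (UFL) problem asks which members of a set $\mathcal F$ of facilities to open in order to serve a set $\mathcal D$ of clients. Opening $i$ costs $f_i\ge0$, serving $j$ from $i$ costs $c_{ij}$, and the total is to be minimized. Throughout, $c$ is a metric on $\mathcal F\cup\mathcal D$.

In *fault-tolerant facility location* (FTFL), each client is connected to a given number of distinct facilities and pays for every connection. Swamy and Shmoys [24] explain where such numbers come from. If facilities fail independently with a common probability $p$, then a client that wants service with probability $q_j$ needs $\lceil\log(1-q_j)/\log p\rceil$ of them. Real sites differ, however. One well-protected site may be worth a hundred poor ones, and then no count describes what a client needs. Rounding algorithms for FTFL also rest on letting any nearby open facility stand in for a closed one, and this is no longer safe.

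We study the following problem. Each facility $i$ has a failure probability $p_i\in[0,1]$, and failures are independent. Each client $j$ has an integer $r_j\ge1$ and a target $q_j\in(0,1)$. A set $T\subseteq\mathcal F$ is *acceptable* for $j$ if
$$\Pr[\text{at least } r_j \text{ facilities of } T \text{ survive}]\ \ge\ q_j. \tag{1}$$
We must open a set $S$ and choose an acceptable set $T_j\subseteq S$ for every client, minimizing $\sum_{i\in S}f_i+\sum_j\sum_{i\in T_j}c_{ij}$. The input is rational and is assumed to be feasible.

The case $r_j=1$ is the example of [24] without the assumption of a common $p$. Larger values of $r_j$ arise when a client needs several live servers, as with erasure-coded data. FTFL is the case $p_i=0$. Some assumption such as independence is necessary: if failures follow an arbitrary list of scenarios, then a single client with $q_j$ close to 1 encodes set cover.

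Our main result is a randomized constant-factor approximation algorithm for this problem. Its expected cost is at most $9.33\cdot OPT$ if all $r_j=1$. It is at most $31.1\cdot OPT$ if $q_j\ge\frac12$ for every client with $r_j>1$. The ratios do not depend on the $p_i$, on the size of the $r_j$, or on how close the $q_j$ are to 1, and (1) is never relaxed.

For the $k$-median version, without opening costs, we allow all targets $q_j$ and a much larger class of requirements. There our result is bicriteria: we open at most $(1+\epsilon)k$ facilities and lose a factor of $O(1/\epsilon^2)$ in cost. We do not know whether a constant factor is possible with only $k$ facilities.

**Related Work.** Jain and Vazirani [16] introduced FTFL and obtained a logarithmic ratio. Guha, Meyerson and Munagala [12] improved this to 2.408, Swamy and Shmoys [24] to 2.076, and Byrka, Srinivasan and Swamy [3] to 1.725. For fault-tolerant $k$-median, [24] gives a ratio of 4 when requirements are equal, and Hajiaghayi et al. [13] give 93 in general. For UFL, the lower bound of about 1.463 [11] has recently been matched [20, 14]. All of these results treat facilities as equally reliable, and in that special case their ratios are better than ours.

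Unequal failure probabilities have been studied in the Operations Research literature on reliable facility location [23, 21, 1]. The objective there is the expected distance to a working facility, and clients have no individual targets. The 4-approximation of Shen, Zhan and Zhang [21] for that model assumes a common failure probability. Chance constraints on Bernoulli sums also occur in stochastic knapsack, where approximation schemes such as [8] allow an additive error in the probability. Such an error makes the constraint meaningless once it exceeds $1-q_j$ by much.

For $r_j=1$, taking logarithms turns (1) into a knapsack-cover constraint, and we use the inequalities of Carr et al. [4]. The closest earlier idea is that of Chakrabarty, Grant and Könemann [6], who reduce column-restricted covering programs to a multicover problem and a priority cover problem. Their programs have no assignment costs, and for $r_j>1$ constraint (1) is not linear. In *priority facility location*, each client needs one facility of a sufficiently high level. This is a special case of our problem with $r_j=1$, and constant factors are known for it; see [22, 19].

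**Our Techniques.** A *range* consists of the facilities that lie in a given ball and meet a given reliability threshold. We round any fractional vector $y$, at 3.108 times its cost, so that every range of $y$-mass at least an integer $m$ has $m$ open facilities after its radius is tripled. Without thresholds, a guarantee of this kind follows from the laminar clustering of [3]. On a line, our ranges are three-sided rectangles, which can be handled by quasi-uniform sampling [25, 2]. In a general metric, different thresholds call for different clusterings, so we avoid clustering altogether. We sample facilities and then repair the sample, one unit of shortfall at a time, by a primal-dual procedure. A facility takes part in a repair only if the sample was unlucky among its *more reliable* neighbors. This makes the cost of the repairs a geometric series.

To apply the theorem we show that (1) is linear up to a constant factor, *relative to any partial solution*. A Chernoff bound for a whole set is too crude for this, since a partial solution may miss its target by an exponentially small amount. We prove that a suitable exponential moment measures the remaining need to within a factor of 8.

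For the $k$-median problem we use an exchange argument. A greedy algorithm opens the most reliable facility in a ball whenever it can certify that a further facility is needed there. The numbers of facilities that it opens for the clients yield a valid inequality, which we use in the ellipsoid method.

## 2 A simple primal-dual rounding algorithm

We number the facilities $1,\dots,n$ so that $p_1\le\dots\le p_n$; "more reliable" means "of smaller index". By scaling, costs and distances are integers. For a vector $v$ we write $v(T)=\sum_{i\in T}v_i$. The *range* with center $j\in\mathcal D$, radius $t$ and threshold $\ell$ is
$$Q(j,t,\ell)=\{i\le \ell:\ c_{ij}\le t\}.$$
For $Q=Q(j,t,\ell)$ we put $Q^+=Q(j,3t,\ell)$. Only radii of the form $c_{ij}$ need to be considered, so there are polynomially many ranges.

We first show how to give each range a single facility. The procedure adapts the primal-dual method of [15]. Resolving conflicts according to an order on the facilities is an idea used in [22].

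**Lemma 2.1** *Given $v\in\mathbb Q_{\ge0}^{\mathcal F}$, we can find in polynomial time a subset $H$ of the support of $v$ such that $f(H)\le\sum_i f_iv_i$, and $H\cap Q^+\neq\emptyset$ for every range $Q$ with $v(Q)\ge1$.*

**Proof :** Discard the facilities with $v_i=0$. Give each range $Q$ with $v(Q)\ge1$ a variable $\alpha_Q=0$, and call $i$ *tight* if $\sum_{Q\ni i}\alpha_Q=f_i$. Take these ranges in order of nondecreasing radius, and raise $\alpha_Q$ until $Q$ contains a tight facility. If it already contains one, $\alpha_Q$ stays 0. Two tight facilities *conflict* if they lie in a common range $Q$ with $\alpha_Q>0$. Scan the tight facilities from most to least reliable, adding each to $H$ unless it conflicts with a member of $H$.

A range with $\alpha_Q>0$ contains at most one member of $H$, so
$$f(H)=\sum_{i\in H}\sum_{Q\ni i}\alpha_Q\le\sum_Q\alpha_Q\le\sum_Q\alpha_Q\,v(Q)\le\sum_i f_iv_i .$$

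Now let $Q=Q(j,t,\ell)$ have $v(Q)\ge1$, and let $i\in Q$ be tight at the end of $Q$'s turn. If $i\in H$ we are done. Otherwise there is an $i'\in H$ with $i'<i$ such that $i$ and $i'$ lie in a range $Q'$ with $\alpha_{Q'}>0$. Since $Q'$ contains $i$, it was not processed after $Q$, and so its radius is at most $t$. Hence $c_{i'j}\le c_{i'i}+c_{ij}\le 3t$ and $i'\le\ell$, that is, $i'\in Q^+$. ■

Repeating this procedure would give a range several facilities, but each repetition could cost as much as the whole fractional solution. We will arrange that most facilities take part in few repetitions.

## 3 The facility location algorithm: an overview

The algorithm uses the following property of the requirements. We say that the requirement of client $j$ has *gap* $g\ge1$ if, for every set $A$ that is not acceptable, there are weights $1\ge u_1\ge\dots\ge u_n\ge0$ such that

G1. every acceptable set $T$ has $u(T\setminus A)\ge1$;

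G2. if $W$ is disjoint from $A$ and $u(W)\ge g$, then $A\cup W$ is acceptable.

We write $u^{j,A}$ for these weights. We also require that acceptability can be tested, and the weights computed to any fixed relative accuracy, in polynomial time. For (1), acceptability is tested exactly by dynamic programming. The weights below are explicit expressions in logarithms and exponentials of rationals, and polynomially many bits of precision suffice for them.

**Lemma 3.1** *If $r_j=1$, then requirement* (1) *has gap* 1.

**Proof :** Let $A$ be unacceptable, and put $\rho=\ln\big(\prod_{i\in A}p_i/(1-q_j)\big)>0$. For $W$ disjoint from $A$, the set $A\cup W$ is acceptable if and only if $\sum_{i\in W}\ln(1/p_i)\ge\rho$. Supersets of acceptable sets are acceptable, so $u_i=\min\{1,\ln(1/p_i)/\rho\}$ satisfies G1 and G2. ■

Section 6 shows that the gap is 8 for any $r_j$ when $q_j\ge\frac12$. Suppose for now that all requirements have gap $g$. By G1, the following LP is a relaxation of our problem.
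$$\begin{aligned}\min\quad&\sum_i f_iy_i+\sum_j\sum_i c_{ij}x_{ij}&&\text{(P)}\\ \text{s.t.}\quad&\sum_{i\notin A}u^{j,A}_i\,x_{ij}\ge1&&\forall j,\ \forall A\text{ not acceptable for }j\\ &0\le x_{ij}\le y_i\le1&&\forall i,j.\end{aligned}$$

We scale a fractional solution by about $g+2$. Each client keeps the facilities that now serve it fully. Its remaining assignment has weight $g+2$, where $g$ would suffice. One spare unit lets it discard its farthest facilities, as in filtering [18]. The other lets it round reliabilities downward, as in [4].

The client then needs a set of open facilities whose sorted reliabilities and sorted distances both obey given bounds. The two orders are unrelated, but such a set exists as soon as every range around the client contains enough open facilities. The openings can therefore be rounded without reference to the requirements.

## 4 Algorithm details

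Let $K=1.0005(g+2)$, $\beta=5/8$ and $\kappa=1.59$.

**Phase 1.** We compute a point $(x,y)$ of cost at most $OPT$ with $0\le x_{ij}\le y_i\le1$ and with the following property. For each client $j$, either $A_j=\{i:Kx_{ij}\ge1\}$ is acceptable, or
$$\sum_{i\notin A_j}u_i^{j,A_j}\,Kx_{ij}\ \ge\ g+2. \tag{2}$$

We do this as in [4]. Round the coefficients of (P) up to rationals, by a factor of at most 1.0005. For an integer $V$, run the ellipsoid method [10] on (P) with the cost bounded by $V$. Of the covering constraints, check only those for the sets $A_j$ defined by the current point, and stop when no checked constraint is violated. For $V\ge OPT$ the system is feasible, so the method stops at such a point in polynomial time. Binary search on $V$ gives the required $(x,y)$.

Open the facilities of $L=\{i:Ky_i\ge1\}$, and note that $A_j\subseteq L$. Set $\hat y_i=Ky_i$ for $i\notin L$, and $\hat y_i=0$ for $i\in L$.

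**Phase 2.** Put each facility $i$ in a set $S_0$ independently with probability $\min\{1,2\hat y_i\}$. Let $N(i,t)=\{i'\le i: c_{ii'}\le t\}$, and define the *deficit* of $i$ as
$$\Delta_i=\max_{t\ge0}\ \big[\hat y(N(i,t))-|S_0\cap N(i,t)|\big].$$

**Phase 3.** Start with $\hat S=S_0$. For $d=n,n-1,\dots,1$, perform the following round.

R1. Set $v_i=\hat y_i/\beta$ if $i\notin\hat S$ and $\Delta_i>d-\beta$. Otherwise set $v_i=0$.

R2. Apply Lemma 2.1 to $v$, and add the resulting set to $\hat S$.

Open $\hat S$. It lies in the support of $\hat y$, and so it is disjoint from $L$.

**Phase 4.** If $A_j$ is acceptable, assign $j$ to $A_j$. Otherwise, place mass $z_i=Kx_{ij}$ on each $i\notin A_j$. By (2) the total mass is at least 3.

A1. Remove one unit of mass, taking the mass farthest from $j$ first. Call the result $z'$, and let $m=\lfloor z'(\mathcal F)\rfloor$.

A2. Remove mass from $z'$, least reliable first, until exactly $m$ units remain. Call the result $z''$.

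A3. For $a=1,\dots,m$, let $e_a$ be the least index with $z''(\{1,\dots,e_a\})\ge a$. Let $t_a$ be the least radius with $z''(\{i:c_{ij}\le t_a\})\ge a$.

A4. Among the open facilities outside $A_j$, let $U_a$ consist of those with $i\le e_a$, and let $V_a$ consist of those with $c_{ij}\le3t_a$. Find a *common transversal* $W$ of the two families. This is a set of $m$ facilities that can be listed with the $a$-th in $U_a$ for all $a$, and can also be listed with the $a$-th in $V_a$ for all $a$. Assign $j$ to $A_j\cup W$.

## 5 Analysis

Lemmas 5.1 and 5.2 analyze Phases 2 and 3, and give the rounding theorem. Lemmas 5.5 and 5.6 show that Phase 4 succeeds. Theorem 5.7 combines them.

Define the *shortfall* of a range $Q$ as $\lfloor\hat y(Q)\rfloor-|\hat S\cap Q^+|$.

**Lemma 5.1** *After round $d$ of Phase 3, every range has shortfall at most $d-1$.*

**Proof :** Shortfalls are at most $n$ initially, and they never increase. So it suffices to consider a range $Q=Q(j,t,\ell)$ whose shortfall is exactly $d$ when round $d$ begins. Let $\hat S$ denote the set at that time.

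We have $\hat y(Q\setminus\hat S)\ge\hat y(Q)-|\hat S\cap Q|\ge d>\beta$. Collect members of $Q\setminus\hat S$, least reliable first, until their mass reaches $\beta$, and call the collected set $B$. We show that every $i\in B$ has $\Delta_i>d-\beta$.

Let $Q_{>i}$ be the set of members of $Q$ that are less reliable than $i$. Those outside $\hat S$ were collected before $i$, and so have mass less than $\beta$. Hence
$$\hat y(Q_{>i})<\beta+|\hat S\cap Q_{>i}|.$$
Let $N=N(i,2t)$. By the triangle inequality, $Q\setminus Q_{>i}\subseteq N\subseteq Q^+$. Also, $N$ is disjoint from $Q_{>i}$. Therefore
$$\begin{aligned}\Delta_i&\ \ge\ \hat y(N)-|\hat S\cap N|\ >\ \hat y(Q)-\beta-|\hat S\cap Q_{>i}|-|\hat S\cap N|\\ &\ \ge\ \hat y(Q)-|\hat S\cap Q^+|-\beta\ \ge\ d-\beta .\end{aligned}$$

It follows that $v(Q)\ge\hat y(B)/\beta\ge1$ in step R1. Step R2 then adds a facility of $Q^+$. This facility is new, because $v$ vanishes on $\hat S$. ■

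**Lemma 5.2** *For every facility $i$ and every $a>0$, we have $\Pr[\Delta_i>a]\le e^{-\kappa a}$.*

**Proof :** Let $\xi_h$ be the indicator of $h\in S_0$. We claim that $\mathrm E[e^{\kappa(\hat y_h-\xi_h)}]\le1$. If $\hat y_h\ge\frac12$, then $\xi_h=1\ge\hat y_h$. Otherwise, since $2(1-e^{-\kappa})\ge\kappa$,
$$\mathrm E[e^{-\kappa\xi_h}]=1-2\hat y_h(1-e^{-\kappa})\le e^{-\kappa\hat y_h}.$$

List the facilities $h\le i$ by nondecreasing distance from $i$. Each set $N(i,t)$ is a prefix of this list. The products of $e^{\kappa(\hat y_h-\xi_h)}$ over the prefixes form a nonnegative supermartingale that starts at 1. By the maximal inequality for such processes, it reaches $e^{\kappa a}$ with probability at most $e^{-\kappa a}$. ■

These two lemmas use nothing about $\hat y$ except that it lies in $[0,1]^{\mathcal F}$.

**Theorem 5.3** *For any metric, any order on the facilities and any rational $\hat y\in[0,1]^{\mathcal F}$, Phases 2 and 3 return a set $\hat S$ with $\mathrm E[f(\hat S)]\le3.108\sum_if_i\hat y_i$. On every run, $|\hat S\cap Q^+|\ge\lfloor\hat y(Q)\rfloor$ for all ranges $Q$.*

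**Proof :** The second claim is Lemma 5.1 with $d=1$. By Lemmas 2.1 and 5.2, the expected cost is at most $\sum_if_i\hat y_i$ times
$$2+\frac1\beta\sum_{d\ge1}e^{-\kappa(d-\beta)}=2+\frac{e^{\kappa\beta}}{\beta(e^\kappa-1)}<3.108 .\qquad■$$

**Remark 5.4** Both kinds of loss are necessary. If all client-facility distances are 1 or 3, a radius factor below 3 would force us to round an arbitrary fractional set cover, which cannot be done at constant loss.

The cost factor cannot be 1 either. Put facilities $1,2,3,4$ at distances $0,100,10,1$ from a client, with costs $2,1,1,1$ and $\hat y\equiv\frac12$. The set $\hat S$ must meet $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$, and must have at least two members. It therefore costs at least 3, whereas $\hat y$ costs $5/2$.

Now fix a client $j$ for which $A_j$ is not acceptable.

**Lemma 5.5** *The set $W$ of step A4 exists, and can be found in polynomial time.*

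**Proof :** By a theorem of Ford and Fulkerson [9], a common transversal exists if and only if
$$\Big|\bigcup_{a\in I}U_a\ \cap\ \bigcup_{b\in J}V_b\Big|\ \ge\ |I|+|J|-m\qquad\text{for all } I,J\subseteq\{1,\dots,m\},$$
and it is then found by a maximum flow computation. Both families are increasing chains, so it suffices to show that $|U_a\cap V_b|\ge a+b-m$ for all $a$ and $b$.

Let $Q=Q(j,t_b,e_a)$. It is the intersection of a set of $z''$-mass at least $a$ with a set of $z''$-mass at least $b$. The total mass is $m$, so $z''(Q)\ge a+b-m$. The vector $z''$ is zero on $A_j$, at most 1 on $L\setminus A_j$, and at most $\hat y$ outside $L$. Since $a+b-m$ is an integer,
$$|Q\cap(L\setminus A_j)|+\lfloor\hat y(Q)\rfloor\ \ge\ a+b-m .$$
The set $U_a\cap V_b$ contains the disjoint sets $Q\cap(L\setminus A_j)$ and $\hat S\cap Q^+$, so Theorem 5.3 completes the proof. ■

**Lemma 5.6** *The set $A_j\cup W$ is acceptable for $j$, and its assignment cost is at most $3K\sum_ic_{ij}x_{ij}$.*

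**Proof :** Write $u=u^{j,A_j}$. By (2) and step A1, $\sum_iu_iz'_i\ge g+1$. Lay out the mass of $z'$ on an interval starting at 0, in order of index. The interval is shorter than $m+1$, and facility $e_a$ occupies position $a$. Mass in $(0,1]$ has weight at most 1, and mass in $(a,a+1]$ has weight at most $u_{e_a}$. Thus $1+\sum_{a=1}^m u_{e_a}\ge g+1$. The first listing of $W$ gives $u(W)\ge\sum_au_{e_a}\ge g$, and G2 applies.

Next, order the mass of $z''$ by distance from $j$. For $a<m$, its $(a+1)$-st unit lies at distance at least $t_a$. The unit removed in step A1 lies at distance at least $t_m$. Hence $\sum_at_a\le\sum_ic_{ij}z_i$, and the second listing of $W$ gives
$$\sum_{i\in W}c_{ij}\le3K\sum_{i\notin A_j}c_{ij}x_{ij}.$$
Finally, $c_{ij}\le Kc_{ij}x_{ij}$ for every $i\in A_j$. ■

**Theorem 5.7** *If all requirements have gap $g$, the algorithm always returns a feasible solution, and its expected cost is at most $3.11(g+2)\cdot OPT$. In particular, it is a 9.33-approximation algorithm when all $r_j=1$.*

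**Proof :** Feasibility follows from Lemmas 5.5 and 5.6. The cost bound of Lemma 5.6 also holds for a client assigned to $A_j$ alone. By Theorem 5.3 and the definition of $L$, the expected opening cost is at most $3.108K\sum_if_iy_i$. So the expected total is at most $3.108K\le3.11(g+2)$ times the cost of $(x,y)$. The last claim follows from Lemma 3.1. ■

## 6 A 31.1-approximation algorithm for several survivors

Fix a client, write $r=r_j$ and $q=q_j$, and assume $q\ge\frac12$. We show that its requirement has gap 8.

We use some standard facts (see [17]). A sum $Z$ of independent Bernoulli variables has a log-concave distribution, and so $\Pr[Z\le h]$ and $\Pr[Z\ge h]$ are log-concave in $h$. The latter means that $\Pr[Z=h]/\Pr[Z\ge h]$ is nondecreasing wherever it is defined.

### 6.1 The weights

Let $A$ be unacceptable, and let $Z$ be the number of survivors in $A$. For integers $x\ge0$ put
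$$\varphi(x)=\Pr[Z+x<r],\qquad\psi(x)=\ln\frac{\varphi(0)}{\varphi(x)},\qquad\rho=\ln\frac{\varphi(0)}{1-q}>0 .$$
The function $\psi$ takes values in $[0,\infty]$. It is convex, with $\psi(0)=0$ and $\psi(x)=\infty$ for $x\ge r$. In particular, $\psi(x)/x$ is nondecreasing for $x\ge1$.

Let $W$ be disjoint from $A$, and let $X$ be its number of survivors. Then
$$A\cup W\text{ is acceptable}\iff\mathrm E\big[e^{-\psi(X)}\big]\le e^{-\rho}. \tag{3}$$

We replace $\psi$ by a linear function. Define
$$\theta=\min_{1\le x\le r}\frac{\psi(x)+\rho}{x}\in(0,\infty],\qquad\lambda_i=-\ln\big(p_i+(1-p_i)e^{-\theta}\big),$$
with the convention $\infty\cdot0=0$. By independence, $\mathrm E[e^{-\theta X}]=e^{-\lambda(W)}$.

### 6.2 Analysis

**Lemma 6.1** *For every integer $x\ge0$,*

*(i) $\psi(x)\ge\theta x-\rho$;*

*(ii) either $\psi(x)\le\theta x$ or $\theta x\ge\rho$.*

*Moreover, $\theta\ge\psi(1)$.*

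**Proof :** Part (i) follows from the definition of $\theta$. The bound $\theta\ge\psi(1)$ holds because $\psi(x)/x\ge\psi(1)$ for $x\ge1$.

Part (ii) is clear if $x=0$ or $\theta=\infty$. Otherwise, let $x^*$ attain the minimum that defines $\theta$. If $x\ge x^*$, then $\theta x\ge\psi(x^*)+\rho\ge\rho$. If $x<x^*$, then $\psi(x)/x\le\psi(x^*)/x^*<\theta$. ■

**Lemma 6.2** *If $\lambda(W)\ge2\rho$, then $A\cup W$ is acceptable. If $A\cup W$ is acceptable, then $\lambda(W)\ge\rho/4$.*

**Proof :** By Lemma 6.1(i), $\mathrm E[e^{-\psi(X)}]\le e^{\rho-\lambda(W)}$. Together with (3), this proves the first claim.

For the second claim put $a=1-e^{-\rho}$. By (3), acceptability means that
$$\mathrm E\big[1-e^{-\psi(X)}\big]\ge a. \tag{4}$$

Suppose first that $\rho\ge\frac13$. In both cases of Lemma 6.1(ii) we have $1-e^{-\psi(x)}\le(1-e^{-\theta x})/a$. So (4) gives $1-e^{-\lambda(W)}\ge a^2$, that is,
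$$\lambda(W)\ \ge\ -\ln(1-a^2)\ =\ \rho-\ln(2-e^{-\rho}).$$
The right side is convex in $\rho$ and vanishes at 0. At $\rho=\frac13$ it exceeds $0.0837>\frac1{12}$. It is therefore at least $\rho/4$ for all $\rho\ge\frac13$.

Now suppose that $\rho<\frac13$. (*This is the only place where we need $q\ge\frac12$.*) Then $\varphi(0)=(1-q)e^\rho<0.7$, and so $\Pr[Z\ge r-1]\ge0.3$. For every $h\le r-1$,
$$\Pr[Z=h]\le\frac{\Pr[Z=h]}{\Pr[Z\ge h]}\le\frac{\Pr[Z=r-1]}{\Pr[Z\ge r-1]}\le\frac{\varphi(0)-\varphi(1)}{0.3}.$$
The difference $\varphi(0)-\varphi(x)$ is a sum of $x$ such probabilities. Dividing by $\varphi(0)$ and using $\psi(1)\le\theta$, we get
$$1-e^{-\psi(x)}\le \frac{x(1-e^{-\theta})}{0.3}.$$
Since $\lambda_i\ge(1-p_i)(1-e^{-\theta})$, inequality (4) yields
$$\lambda(W)\ \ge\ (1-e^{-\theta})\,\mathrm E[X]\ \ge\ 0.3\,a\ \ge\ 0.3\Big(\rho-\frac{\rho^2}2\Big)\ \ge\ \frac\rho4 .\qquad■$$

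**Theorem 6.3** *Suppose that $q_j\ge\frac12$ for every client with $r_j>1$. Then the algorithm of Section 4 always returns a feasible solution, and its expected cost is at most $31.1\cdot OPT$.*

**Proof :** For a client with $r_j>1$, take $u_i=\min\{1,4\lambda_i/\rho\}$. These weights are nonincreasing in $i$. If $T$ is acceptable then so is $A\cup T$, and Lemma 6.2 gives $\lambda(T\setminus A)\ge\rho/4$. This implies G1. If $u(W)\ge8$ then $\lambda(W)\ge2\rho$, which gives G2 with $g=8$. A requirement with gap 1 also has gap 8, so Lemma 3.1 covers the other clients. Now apply Theorem 5.7. ■

## 7 The fault-tolerant $k$-median problem

We now drop the opening costs and allow at most $k$ open facilities. We assume that a feasible solution exists, and write $OPT_k$ for the optimal cost.

Say that $T'$ *dominates* $T$ if there is an injection $\sigma:T\to T'$ with $\sigma(i)\le i$ for all $i$. A requirement is *monotone* if every set that dominates an acceptable set is acceptable. In this section we assume only that requirements are monotone and that acceptability can be tested in polynomial time. By coupling the failures of $i$ and $\sigma(i)$, requirement (1) is monotone for all $r_j$ and $q_j$.

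We begin with a single client, using the enumeration technique of Chekuri and Khanna [7].

**Lemma 7.1** *Suppose we are given a monotone requirement, a set of available facilities with nonnegative prices, and a bound $C\ge0$. In polynomial time we can either find an acceptable set of available facilities of price at most $5C$, or correctly report that none has price at most $C$.*

**Proof :** Discard facilities of price above $C$. If $C=0$, test the set of all remaining facilities. Otherwise let $M=\max\{1,\lceil\log_2n\rceil\}$. Class 0 consists of the facilities of price at most $C/2^M$. For $1\le a\le M$, class $a$ consists of those with price in $(C/2^a,2C/2^a]$.

Enumerate the nonnegative integer vectors $(b_1,\dots,b_M)$ with sum at most $2M$; there are at most $2^{3M}=O(n^3)$ of them. For each vector, test the set consisting of class 0 and the $\lfloor b_a2^a/M\rfloor$ most reliable members of each class $a$ (the whole class, if it is smaller). Its price is at most $C+\sum_a2Cb_a/M\le5C$.

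Suppose that an acceptable set $T$ has price at most $C$, and that its members in class $a$ have total price $\pi_a$. The vector with $b_a=\lceil M\pi_a/C\rceil$ has sum at most $2M$, and $T$ has at most $b_a2^a/M$ members in class $a$. So the set tested for this vector dominates $T$. ■

### 7.1 The Algorithm

Let $0<\epsilon\le1$ and $\delta=\epsilon/6$. Suppose for now that each client has a *budget* $C_j$; we choose the budgets in Theorem 7.4. The *scales* are $0,1,2,4,\dots,D_{\max}$, where $D_{\max}$ is at least the diameter of the metric. A facility $i$ opened in Phase 1 records the scale $s_i$ at which it was opened.

**Phase 1.** Initially all facilities are closed and no client is *frozen*. For each scale $D$ in increasing order, do the following for each unfrozen client $j$ in turn.

K1. Give each open facility $i$ the price $\max\{c_{ij}-2s_i,0\}$. Give each closed facility with $c_{ij}>D$ the price $c_{ij}$. The other facilities are unavailable. Apply Lemma 7.1 with the bound $C_j$.

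K2. If no set is found, open the most reliable closed facility $i$ with $c_{ij}\le D$, set $s_i=D$, and return to K1. If there is no such facility, halt and *reject* the budget $C_j$.

K3. If a set $T$ is found, let $B_j$ consist of its open members with $c_{ij}\le4s_i$. If $\sum_{i\in B_j}s_i\le5C_j/\delta$, then $T$ becomes the *plan* of $j$. Otherwise $j$ is frozen, and it keeps its previous plan together with this set $B_j$.

No client is frozen at scale 0, so every client gets a plan unless a budget is rejected. Let $P$ be the set of facilities opened, and let $n_j$ count those opened during turns of $j$. The final plan of a client that was never frozen lies in $P$. The plan of a frozen client may contain closed facilities, which we now replace.

**Phase 2.** For $D=1,2,4,\dots,D_{\max}$, do the following. Here "closed" refers to the start of the iteration.

K4. Call $j$ *active* if its plan has a closed member within distance $D$ of $j$. Let $m_j$ be the total number of closed members of its plan. Scan the active clients by nonincreasing $m_j$. Attach each to an existing *center* within distance $8D$ if there is one. Otherwise make it a center, attached to itself.

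K5. For each center $h$, let $N_h$ consist of the $m_h$ most reliable closed facilities within distance $9D$ of $h$ (all of them, if there are fewer). Open all the sets $N_h$.

K6. For each $j$ attached to $h$, consider the closed members of its plan that are within distance $D$ of $j$ and are not in $N_h$. Replace them by distinct members of $N_h$ that are not yet in the plan.

Finally, assign each client to its plan.

### 7.2 Analysis

Let $\mathrm{cost}_j(S)$ be the least assignment cost of a subset of $S$ that is acceptable for $j$.

**Lemma 7.2** *If Phase 1 rejects $C_j$, then $\mathrm{cost}_j(\mathcal F)>C_j$. If it rejects no budget, then every $S\subseteq\mathcal F$ satisfies*
$$\sum_{j:\ \mathrm{cost}_j(S)\le C_j}n_j\ \le\ |S| .$$

**Proof :** When a budget is rejected, all facilities are available, and no price exceeds the true distance. This gives the first claim.

For the second claim we follow Phase 1 and maintain a partial injection $\sigma$ from $S$ to the open facilities. It has two properties. First, a matched facility $i$ has $\sigma(i)\le i$ and $c_{i\sigma(i)}\le2s_{\sigma(i)}$. Second, every unmatched member of $S$ is closed. We show that $\sigma$ can be extended whenever a facility is opened for a client with $\mathrm{cost}_j(S)\le C_j$.

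Suppose that $i$ is opened for $j$ at scale $D$. If $i$ is an unmatched member of $S$, set $\sigma(i)=i$. We do this for every client $j$, which preserves the second property.

Otherwise, suppose that $\mathrm{cost}_j(S)\le C_j$, and let $T\subseteq S$ attain this cost. Form $T'$ by replacing each matched member of $T$ with its image. Images are open and unmatched members are closed, so no two members of $T$ are identified. Hence $T'$ dominates $T$ and is acceptable. By the first property, the price of an image is at most the distance of its preimage from $j$.

If all unmatched members of $T$ were farther than $D$ from $j$, then $T'$ would have been available at price at most $C_j$, and step K1 would have found a set. So some unmatched $i'\in T$ has $c_{i'j}\le D$. It is closed, and so $i\le i'$ by the choice in step K2. Also $c_{ii'}\le2D=2s_i$. We may therefore set $\sigma(i')=i$. ■

**Lemma 7.3** *If no budget is rejected, Phase 2 opens at most $4\delta|P|$ facilities. At its end, the plan of each client $j$ is open, is acceptable, and has assignment cost at most $50C_j/\delta$.*

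**Proof :** We maintain the following invariant at the start of iteration $D$: all plans are acceptable, and the closed members of $j$'s plan are farther than $D/2$ from $j$. It holds for $D=1$, because closed members are at a positive integer distance.

Consider step K6 for a client $j$ attached to $h$. Let $X$ be the set of closed members of its plan, and let $X'\subseteq X$ be the set to be replaced. Suppose that $X'\ne\emptyset$. Its members are within $9D$ of $h$ and were not chosen in step K5. So $|N_h|=m_h\ge|X|$, and every member of $N_h$ is more reliable than every member of $X'$. Moreover,
$$|N_h\setminus X|\ge|X\setminus N_h|\ge|X'|.$$
The replacement is therefore possible, and the new plan dominates the old one. The members that remain closed are farther than $D$ from $j$. This proves the invariant, and shows that all plans are open at the end.

We next bound the cost. When the plan of $j$ was adopted in step K3, its price was at most $5C_j$. Its open members with $c_{ij}\le4s_i$ cost at most $20C_j/\delta$ in total. Each of its other open members costs at most twice its price. A closed member $i$ is replaced at most once, by a facility within distance $17D\le34c_{ij}$ of $j$. So the final cost is at most $170C_j+20C_j/\delta\le50C_j/\delta$, as $\delta\le\frac16$.

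It remains to count the new facilities. Let $h$ be a center in iteration $D$. It was frozen at some scale $D'$, and its closed members are farther away than the scale preceding $D'$. Since $h$ is active, $D'\le D$. Thus every $i\in B_h$ has $s_i\le D$ and $c_{ih}\le4D$. Centers are more than $8D$ apart, so their sets $B_h\subseteq P$ are disjoint.

The closed members of $h$'s plan have total distance at most $5C_h$. By the invariant and the freezing rule,
$$m_h\ \le\ \frac{10C_h}{D}\ \le\ \frac{2\delta}{D}\sum_{i\in B_h}s_i .$$
Summing over centers and iterations, the number of facilities opened is at most
$$2\delta\sum_{i\in P}\ \sum_{D\ge\max\{s_i,1\}}\frac{s_i}{D}\ \le\ 4\delta|P|,$$
where $D$ ranges over powers of 2. ■

We choose the budgets by running the ellipsoid method on variables that record which clients are served within which budgets. This round-or-cut approach has been used for center problems with outliers; see [5].

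**Theorem 7.4** *Suppose that there are no opening costs, and that the requirements are monotone and testable in polynomial time. For every $\epsilon\in(0,1]$, a deterministic polynomial-time algorithm meets all requirements with at most $(1+\epsilon)k$ facilities, at cost $O(1/\epsilon^2)\cdot OPT_k$.*

**Proof :** The possible budgets are $0,1,2,4,\dots,C_{\max}$, where $C_{\max}\ge nD_{\max}$. Let $C^+$ denote the budget that follows $C$. We use variables $w_{j,C}\in[0,1]$, with $w_{j,C_{\max}}=0$, and for a parameter $V$ we impose
$$\sum_j\sum_{C<C_{\max}}(C^+-C)\,w_{j,C}\le V. \tag{5}$$
Fix an optimal solution $S^*$. Let $w^*_{j,C}$ be 1 if $\mathrm{cost}_j(S^*)>C$, and 0 otherwise. For $w^*$, the inner sum in (5) is the least budget that is at least $\mathrm{cost}_j(S^*)$. So $w^*$ satisfies (5) whenever $V\ge2\cdot OPT_k$.

Given a point $w$ that satisfies these constraints, let $C_j$ be the least budget with $w_{j,C_j}\le\delta$. Then (5) gives $\sum_jC_j\le V/\delta$. Run Phase 1 with these budgets. If it rejects $C_j$, return the violated inequality $w_{j,C_j}\ge1$. Otherwise consider the inequality
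$$\sum_jn_j\,(1-w_{j,C_j})\le k, \tag{6}$$
and return it if it is violated. By Lemma 7.2, the point $w^*$ satisfies both kinds of inequality.

If (6) holds, then $|P|=\sum_jn_j\le k/(1-\delta)$, and we run Phase 2 and stop. By Lemma 7.3, we have opened at most $(1+4\delta)k/(1-\delta)\le(1+\epsilon)k$ facilities, at cost at most $50V/\delta^2$.

All returned inequalities have polynomial encoding length. So in polynomial time the ellipsoid method [10] either makes us stop, or certifies that the inequalities have no common solution. The latter is impossible when $V\ge2\cdot OPT_k$. Trying $V=0,1,2,4,\dots$ in turn, we stop with $V\le4\cdot OPT_k$. ■
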